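# Sharp Convergence Rates for Thompson Sampling Menus in Integer Programs with a Fixed Number of Attributes

Claude

*Autonomous unpublished manuscript*

Shah, Astudillo and Frazier build a menu of solutions by optimizing $M$ weight vectors drawn from a prior, and prove that it converges exponentially fast. We determine how far this guarantee can be improved when the number $J\ge2$ of attributes is fixed and the prior has a density on the simplex bounded above and away from zero. For integer attributes in $[0,R]$ and large $R$, the worst-case probability of missing the decision-maker's optimum has order $\min\{1,R^{J-1}M^{-1-1/J}\}$ for all $M\le R^{J(J-1)}$. Exponential decay begins only there. Up to a constant multiple of that menu size, no choice of weights made before seeing the instance improves the order. We also give matching bounds for positive tolerances and for expected regret.

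## 1. Introduction

Suppose a clinic schedules five groups of patients. A schedule gives each group an integer score between $0$ and $R$, and a physician values a weighted sum of the scores. The weights are unknown. An analyst therefore draws $M$ weight vectors uniformly from the simplex, solves one integer program for each, and lets the physician choose among the results.

This is the Thompson sampling menu of Shah, Astudillo and Frazier, henceforth SAF. Their Theorems 4 and 5 show that the probability of losing more than $\epsilon$ in utility tends to zero exponentially in $M$. The analyst might conclude that a few more solves will make failure much less likely. She might also hope that integer scores help, since they leave only finitely many outcomes.

We determine what she can count on if she knows only that the scores are integers in $[0,R]$. A well-chosen menu of $O(R^{10/3})$ solutions always contains the physician's optimum. Beyond that size, the worst-case probability that the sampled menu misses it falls only like $R^4M^{-6/5}$, and it keeps this order until $M$ reaches $R^{20}$.

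The table gives the worst-case orders for any fixed $J\ge 2$, with $d=J-1$. It assumes a prior density bounded above and away from zero, and its thresholds hold up to constants.

| Menu size | Probability that Thompson sampling misses the optimum | Its expected regret | Regret of the optimal menu |
|---|---|---|---|
| below $R^{dJ/(J+1)}$ | $1$ | $RM^{-2/d}$ | $RM^{-2/d}$ |
| from $R^{dJ/(J+1)}$ to $R^{dJ}$ | $R^dM^{-1-1/J}$ | $R^dM^{-1-2/J}$ | $0$ |
| above $R^{dJ}$ | $M^{-1}e^{-\Theta(M/R^{dJ})}$ | $R^{-d}M^{-1}e^{-\Theta(M/R^{dJ})}$ | $0$ |

The middle regime is not caused by independent sampling. Our lower bound on the miss probability also applies to grids, low-discrepancy sequences and all other weights chosen before seeing the instance. The hard instances consist of lattice points just below a randomly tilted, nearly flat paraboloid. They are general integer programs, and we do not claim that they arise from scheduling.

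## 2. Literature Review

Choosing a set to maximize the expected utility of its best member has been studied for recommendation sets (Viappiani and Boutilier 2010) and solution portfolios (Drygala et al. 2024). Paria et al. (2019) use random weights in multi-objective Bayesian optimization. Methods that choose weights adaptively enumerate all extreme supported solutions (Aneja and Nair 1979, Przybylski et al. 2010). Our lower bound for weights chosen in advance does not apply to them.

The exponent $2/d$ in the first row is classical. It governs approximation of convex bodies by polytopes (Dudley 1974, Bronshtein and Ivanov 1975) and by random boundary points of a fixed smooth body (Reitzner 2002). One of our upper bounds borrows two ideas from this area. Bárány and Larman (1988) control random polytopes through caps of small volume, and Arya et al. (2012) pair caps with their polars.

The first threshold is also known. Andrews (1963) proved that a lattice polytope of volume $V>0$ in $\mathbb R^J$ has $O(V^{d/(J+1)})$ vertices. This order is attained (Jarník 1926 in the plane, Bárány and Larman 1998 in general). Related counts for parametric programs appear in *Polyhedral Structures for Parametric Linear Programs* (2026). Lemma 2 below adapts Andrews's argument of charging vertices to facet areas. Randomizing the position of a lattice relative to a convex body is due to earlier work as well; see Bárány and Matoušek (2005).

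These results do not determine the behavior of a sampled menu. A count of $N$ solutions bounds the miss probability only by $O(N/M)$, because it says nothing about how rarely each solution is optimal. Our contribution is to bound that rarity sharply and obtain the worst-case distribution of regret. To our knowledge, the rates for Thompson sampling in the last two rows and the lower bound for weights chosen in advance are new.

## 3. Problem Setup

As in SAF, a design $x\in\mathbb X$ has attributes $Cx\in\mathbb R^J$, and the decision-maker (DM) has utility $\theta_0^\top Cx$. Only the set $Y=C\mathbb X$ matters, and we call it the *instance*. Let $\mathcal Y_R$ be the family of nonempty subsets of $\{0,\dots,R\}^J$. Each is realized by a 0–1 program with the single constraint $\sum_i x_i=1$, with the points of $Y$ as the columns of $C$.

Put $d=J-1\ge1$. We parametrize the probability simplex $\Delta$ by
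$$\theta(u)=\Big(u,\,1-\sum_i u_i\Big),\qquad u\in\Omega=\Big\{u\in\mathbb R_+^d:\sum_i u_i\le1\Big\}.$$

**Assumption 1.** *The prior $p$ has a density on $\Omega$ with values in $[1/\kappa,\kappa]$.*

The uniform prior in SAF's experiments qualifies. Some assumption is needed for a uniform exponential bound. If $Y=\{Re_1,Re_2\}$ and $p$ puts mass $1/(M+1)$ on $e_1$ and the rest on $e_2$, the sampled menu loses $R$ with probability at least $1/(e(M+1))$.

The regret of a menu $y_1,\dots,y_M\in Y$ is
$$r_M=\max_{y\in Y}\theta_0^\top y-\max_{m\le M}\theta_0^\top y_m .$$
Unless it is held fixed, $\theta_0$ is drawn from $p$ independently of the menu. The *Thompson menu* draws $\theta_1,\dots,\theta_M$ independently from $p$ and takes $y_m\in\arg\max_{y\in Y}\theta_m^\top y$.

The letters $c,K$ denote positive constants that depend only on $J$ and $\kappa$ and may change between occurrences. Subscripted constants have the same dependence and stay fixed. For a tolerance $\epsilon$, define
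$$\alpha=M(\epsilon/R)^d,\qquad \beta=M/R^{dJ}.$$

## 4. Convergence Rates

Every result in this section assumes Assumption 1, integers $M\ge1$ and $R\ge R_0$, and $0\le\epsilon\le\epsilon_0R$. Here $R_0$ and $\epsilon_0\le1$ are suitable constants. Proofs are in the appendix.

### 4.1. The Thompson Menu

Our main result is the sharp form of SAF's Theorem 5.

**Theorem 1.** *The Thompson menu satisfies*
$$\frac{c\,e^{-K(\alpha+\beta)}}{1+M(\alpha+\beta^{1/J})}\;\le\;\max_{Y\in\mathcal Y_R}\mathbb P(r_M>\epsilon)\;\le\;\frac{K\,e^{-c(\alpha+\beta)}}{1+M(\alpha+\beta^{1/J})}. \tag{1}$$
*For $\epsilon>0$, the supremum over all compact $Y\subset[0,R]^J$ satisfies the same bounds with $\beta$ replaced by $0$.*

For $\epsilon=0$ and $M\le R^{dJ}$, both sides have order $\min\{1,R^dM^{-1-1/J}\}$. Guaranteeing the exact optimum with probability $1-\eta$ thus takes $\Theta((R^d/\eta)^{J/(J+1)})$ solves whenever $R^{-dJ}\le\eta\le c$.

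The second statement covers mixed integer programs with real attributes. There the order is $\min\{1,(R/\epsilon)^dM^{-2}\}$ until $M$ reaches $(R/\epsilon)^d$.

Next we identify the best exponent in SAF's Theorem 4, where the DM's weights are fixed.

**Theorem 2.** *For every $Y\in\mathcal Y_R$ and $\theta_0\in\Delta$, the Thompson menu satisfies $\mathbb P(r_M>\epsilon\mid\theta_0)\le e^{-c(\alpha+\beta)}$. There are an instance $Y\in\mathcal Y_R$ and a set of $\theta_0$ of positive prior probability, neither depending on $M$, on which $\mathbb P(r_M>\epsilon\mid\theta_0)\ge e^{-K(\alpha+\beta)}$ for all $M$.*

The expected regret has two polynomial regimes.

**Theorem 3.** *Let $\Psi=\min\{RM^{-2/d},\,R^dM^{-1-2/J}\}$. The Thompson menu satisfies*
$$c\,e^{-K\beta}\,\Psi\le\max_{Y\in\mathcal Y_R}\mathbb E[r_M]\le K\,e^{-c\beta}\,\Psi .$$

The worst instance in Theorem 1 depends on $M$. At a logarithmic cost, one instance shows the slow decay throughout.

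**Corollary 1.** *There is a single $Y\in\mathcal Y_R$ on which the Thompson menu satisfies*
$$\mathbb P(r_M>0)\ge c\min\{1,(R/\ln R)^dM^{-1-1/J}\}\qquad\text{for all }M\le(R/\ln R)^{dJ}.$$

### 4.2. Other Weights Chosen in Advance

An *oblivious scheme* draws $(\theta_1,\dots,\theta_M)\in\Delta^M$ from any joint law and offers a maximizer for each weight vector, breaking ties arbitrarily. The law may depend on $p$, $R$, $\epsilon$ and $M$, but not on $Y$.

**Theorem 4.** *There are constants $c_1,K_1>0$ such that the following hold.*

*(a) If $\alpha+\beta\le c_1$, then for every oblivious scheme some $Y\in\mathcal Y_R$ has*
$$\mathbb P(r_M>\epsilon)\ge\frac{c}{1+M(\alpha+\beta^{1/J})}.$$

*(b) If $\alpha+\beta\ge K_1$, then a grid of at most $M$ weights has $r_M\le\epsilon$ for all $Y\in\mathcal Y_R$ and all $\theta_0$.*

So Thompson sampling is minimax optimal among oblivious schemes, up to constants, until $M$ is of the order at which a grid never fails. Taking $\epsilon=0$ shows that the shortest list of weights that is exact on every instance has length $\Theta(R^{J(J-1)})$.

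### 4.3. The Optimal Menu

For comparison, let $r_M^*(Y)$ be the least expected regret of any menu of size $M$. The following statement has the classical exponents of Section 2, and our lemmas prove it in the present setting.

**Theorem 5.** *If $M\le cR^{dJ/(J+1)}$, then $\max_{Y\in\mathcal Y_R}r^*_M(Y)=\Theta(RM^{-2/d})$. If $M\ge KR^{dJ/(J+1)}$, then $r_M^*(Y)=0$ for every $Y\in\mathcal Y_R$.*

## 5. Conclusion

For a fixed number of integer attributes and a prior satisfying Assumption 1, sampling has the optimal worst-case order of expected regret up to the menu size at which an exact menu always exists. Beyond that size it has a long polynomial phase, which better spacing of the weights does not remove. Avoiding this phase requires using information about the instance. We have not tracked how the constants depend on $J$, and the case of growing $J$ remains open.

## References

Andrews, G. E. (1963). A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Transactions of the AMS*, 106:270–279.

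Aneja, Y. P. and Nair, K. P. K. (1979). Bicriteria transportation problem. *Management Science*, 25(1):73–78.

Arya, S., da Fonseca, G. D., and Mount, D. M. (2012). Polytope approximation and the Mahler volume. In *SODA*.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291.

Bárány, I. and Larman, D. G. (1998). The convex hull of the integer points in a large ball. *Mathematische Annalen*, 312:167–181.

Bárány, I. and Matoušek, J. (2005). The randomized integer convex hull. *Discrete & Computational Geometry*, 33:3–25.

Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853.

Drygala, M., Lattanzi, S., Maggiori, A., Stouras, M., Svensson, O., and Vassilvitskii, S. (2024). Data-driven solution portfolios. arXiv:2412.00717.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236.

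Jarník, V. (1926). Über die Gitterpunkte auf konvexen Kurven. *Mathematische Zeitschrift*, 24:500–518.

Paria, B., Kandasamy, K., and Póczos, B. (2019). A flexible framework for multi-objective Bayesian optimization using random scalarizations. In *UAI*.

*Polyhedral Structures for Parametric Linear Programs* (2026). arXiv:2612.23316.

Przybylski, A., Gandibleux, X., and Ehrgott, M. (2010). A recursive algorithm for finding all nondominated extreme points in the outcome set of a multiobjective integer programme. *INFORMS Journal on Computing*, 22(3):371–386.

Reitzner, M. (2002). Random points on the boundary of smooth convex bodies. *Transactions of the AMS*, 354:2243–2278.

Shah, B. A., Astudillo, R., and Frazier, P. I. Mixed integer linear programming under preference uncertainty. Manuscript.

Viappiani, P. and Boutilier, C. (2010). Optimal Bayesian recommendation sets and myopically optimal choice query sets. In *NeurIPS*.

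## Appendix

We write $|S|$ for $d$-dimensional volume. On $\Omega$, put $\ell_y(u)=\theta(u)^\top y$ and $h=\max_{y\in Y}\ell_y$. Each gradient $\nabla\ell_y$ lies in $[-R,R]^d$.

The convex function $h$ is differentiable almost everywhere, and at such a point its value and gradient determine the maximizer. Ties therefore have probability zero under $p$.

### A.1. Two Upper Bounds

**Lemma 1.** *Let $Y\subset[0,R]^J$ be compact and $0<\epsilon\le R$. The Thompson menu satisfies $\mathbb P(r_M>\epsilon\mid\theta_0)\le e^{-c\alpha}$ for every $\theta_0$, and*
$$\mathbb P(r_M>\epsilon)\le\frac{Ke^{-c\alpha}}{1+M\alpha}. \tag{2}$$

*Proof:* For $u\in\Omega$, choose a maximizer $y$ and put $g=h-\ell_y$. Then $g$ is convex, $0\le g\le R$ and $g(u)=0$. Let $S(u)=\{v\in\Omega:g(v)\le\epsilon\}$. Convexity gives
$$u+(\epsilon/R)(\Omega-u)\subset S(u). \tag{3}$$

If $v\in S(u)$ and $y'$ is optimal at $(u+v)/2$, then
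$$\ell_{y'}(u)=2\ell_{y'}\big(\tfrac{u+v}2\big)-\ell_{y'}(v)\ge2\ell_y\big(\tfrac{u+v}2\big)-\ell_y(v)-\epsilon=h(u)-\epsilon .$$
One sample in $(u+S(u))/2$ therefore suffices, and
$$\mathbb P\big(r_M>\epsilon\mid\theta_0=\theta(u)\big)\le e^{-cM|S(u)|}. \tag{4}$$
Together with (3), this proves the first claim.

We next show that small sets $S(u)$ are rare:
$$\big|\{u:|S(u)|\le a\}\big|\le Ka^2(R/\epsilon)^d\qquad\text{for all }a>0. \tag{5}$$
Define
$$D(u)=\{\zeta\in\mathbb R^d:|\zeta^\top(v-v')|\le\epsilon/2\text{ for all }v,v'\in S(u)\}.$$
By John's theorem, $S(u)$ lies in a translate of a centered ellipsoid $E$ with $|E|\le d^d|S(u)|$. The set $D(u)$ contains $\epsilon/4$ times the polar of $E$, so $|D(u)|\ge c\epsilon^d/|S(u)|$. By (3), $D(u)\subset[-R/2,R/2]^d$.

For $q\in\mathbb R^d$, let $T(q)$ be the set of $v\in\Omega$ at which $h(v)-q^\top v$ is within $\epsilon/2$ of its minimum over $\Omega$. We claim that
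$$u\in T(q)\subset S(u)\qquad\text{whenever }q=\nabla\ell_y+\zeta\text{ with }\zeta\in D(u).$$
The function $\psi(v)=g(v)-\zeta^\top(v-u)$ differs from $h(v)-q^\top v$ by a constant. It vanishes at $u$ and is at least $-\epsilon/2$ on $S(u)$.

If $v\in\Omega\setminus S(u)$, then $u+\frac{\epsilon}{g(v)}(v-u)\in S(u)$ by convexity. Hence $|\zeta^\top(v-u)|\le g(v)/2$, and $\psi(v)\ge g(v)/2>\epsilon/2$. Thus $\min\psi\in[-\epsilon/2,0]$, and the claim follows.

Now consider the pairs $(u,q)\in\Omega\times[-2R,2R]^d$ with $u\in T(q)$ and $|T(q)|\le a$. Integrating over $u$ first shows that they have measure at most $a(4R)^d$. By the claim, each $u$ with $|S(u)|\le a$ is paired with a set of $q$ of volume at least $c\epsilon^d/a$. Fubini's theorem gives (5).

For $\lambda>0$, (5) yields
$$\int_\Omega e^{-\lambda|S(u)|}\,du=\int_0^\infty\lambda e^{-\lambda a}\,\big|\{u:|S(u)|\le a\}\big|\,da\le K\min\{1,(R/\epsilon)^d\lambda^{-2}\}.$$
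Split the exponent in (4) into two halves. Bound one using (3), and integrate the other using the last display. Since $(R/\epsilon)^dM^{-2}=1/(M\alpha)$, this gives (2). ∎

For $Y\in\mathcal Y_R$, define the cells $V_y=\{u\in\Omega:\ell_y(u)=h(u)\}$ and put $Y^*=\{y\in Y:|V_y|>0\}$. The union of the cells of $Y^*$ is closed and has full measure, so it equals $\Omega$.

**Lemma 2.** *For $R\ge1$ and $Y\in\mathcal Y_R$,*
$$\sum_{y\in Y^*}|V_y|^{-1/J}\le KR^d. \tag{6}$$
*Consequently $Y^*$ has at most $KR^{dJ/(J+1)}$ elements. The Thompson menu satisfies $\mathbb P(r_M>0\mid\theta_0)\le e^{-c\beta}$ for every $\theta_0$, and*
$$\mathbb P(r_M>0)\le\frac{Ke^{-c\beta}}{1+M\beta^{1/J}}. \tag{7}$$

*Proof:* Let $P$ be the convex hull of the boxes $\prod_j[-1,y_j]$ for $y\in Y$. It is a full-dimensional lattice polytope in $[-1,R]^J$.

Fix $y\in Y^*$. Since $y-e_j\in P$ for every $j$, all outer normals of $P$ at $y$ are nonnegative. A nonnegative linear function has the same maximum on $P$ as on $Y$. The normal cone at $y$ is therefore the cone over $\theta(V_y)$. It is full-dimensional, so $y$ is a vertex.

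Let $\nu_F$ be the primitive integer outer normal of a facet $F$. Choose linearly independent normals $\nu_1,\dots,\nu_J$ of facets containing $y$. The points $\nu_i/\|\nu_i\|_1$ lie in the convex set $\theta(V_y)$, so
$$|V_y|\ge\frac{|\det(\nu_1,\dots,\nu_J)|}{d!\prod_i\|\nu_i\|_1}\ge\frac1{d!\prod_i\|\nu_i\|_1}.$$
It follows that $|V_y|^{-1/J}\le K\sum_{F\ni y}\|\nu_F\|_2$.

Triangulate each facet $F$ without new vertices. If $F$ has $k_F$ vertices, this takes at least $k_F/J$ simplices. For each simplex, the vector of signed maximal minors of its $d$ edge vectors from one vertex is a nonzero integer multiple of $\nu_F$. The simplex thus has volume at least $\|\nu_F\|_2/d!$. Hence $k_F\|\nu_F\|_2\le J!\,|F|$, and
$$\sum_{y\in Y^*}|V_y|^{-1/J}\le K\sum_Fk_F\|\nu_F\|_2\le K\sum_F|F|.$$
Surface area is monotone under inclusion of convex bodies, so the last sum is at most $2J(R+1)^d$. This proves (6).

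By Hölder's inequality, the size of $Y^*$ is at most
$$\Big(\sum|V_y|\Big)^{1/(J+1)}\Big(\sum|V_y|^{-1/J}\Big)^{J/(J+1)}\le KR^{dJ/(J+1)}.$$

By (6), every $y\in Y^*$ has $|V_y|\ge cR^{-dJ}$. A sample in $V_y$ almost surely returns $y$, which gives the conditional bound. Splitting the exponent as before,
$$\mathbb P(r_M>0)\le\kappa\sum_{y\in Y^*}|V_y|e^{-M|V_y|/\kappa}\le\kappa e^{-c\beta}\sum_{y\in Y^*}|V_y|e^{-M|V_y|/(2\kappa)}.$$
The last sum is at most $1$. It is also at most $KR^dM^{-1-1/J}=K/(M\beta^{1/J})$, by (6) and the inequality $ve^{-Mv/(2\kappa)}\le KM^{-1-1/J}v^{-1/J}$. This proves (7). ∎

### A.2. The Hard Instances

For $\theta\in\Delta$ with $\theta_J>0$, we now use the coordinates $w=(\theta_1,\dots,\theta_d)/\theta_J$, where subscripts denote components. The map from $w$ to $u$ has Jacobian $(1+\|w\|_1)^{-J}$. The prior density of $w$ is therefore at most $\kappa$ everywhere and at least $c$ on $[1,3]^d$.

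The construction produces many solutions that are each optimal only on a region of width about $\delta$, and whose omission costs about $t$. Suppose that
$$0<\delta\le\frac1{96},\qquad 12d\,\delta^{d/J}\le t\le\frac{R\delta}{9d}. \tag{8}$$
Set
$$s=\frac t\delta,\qquad\gamma=\frac{16t}{s^2},\qquad n=\Big\lfloor\min\Big\{\frac R{3ds},\frac1{32\delta}\Big\}\Big\rfloor .$$
Then $s\ge12d$, $n\ge3$ and $2\gamma s=32\delta$.

Draw $\sigma$ uniformly from $[1,2]^d$ and, independently, $\tau$ uniformly from $[0,1)$. Define
$$\phi(z)=\tau-\sigma^\top z-\gamma\|z\|_2^2 .$$
For each $k\in\{0,\dots,n-1\}^d$, let $z_k$ be an integer point of the cube $sk+[0,s/(2d)]^d$ that minimizes the fractional part $\{\phi(z)\}$. The instance $Y$ consists of the points
$$y_k=\big(z_k,\;R+\lfloor\phi(z_k)\rfloor\big).$$
We have $z_k\in[0,ns]^d$ and $\gamma ns\le1/2$, so $1>\phi(z_k)\ge-3dns\ge-R$. Thus $Y\in\mathcal Y_R$.

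Call $k$ *good* if $\{\phi(z_k)\}\le t$. Call $k\in\{1,\dots,n-2\}^d$ *regular* if it and its $2d$ neighbors $k\pm e_i$ are good.

**Lemma 3.** *Under (8), the following hold.*

1. *Each $k\in\{1,\dots,n-2\}^d$ is regular with probability at least $3/4$.*
2. *If $k$ is regular and $y_k$ is optimal for $\theta\in\Delta$, then $\theta_J>0$ and $w$ lies in the cube $H_k=\sigma+32\delta(k+[-4,4]^d)$. This cube has volume $(256\delta)^d$.*
3. *There are disjoint balls $B_k\subset[1,3]^d$ of radius $4\delta$, one for each regular $k$. For $w\in B_k$, the utility of $y_k$ exceeds that of every other point of $Y$ by at least $t/(4d)$.*

*Proof:* For distinct integer points $z,z'$, the variable $\sigma^\top(z-z')$ is uniform modulo $1$ and independent of $\tau$. The fractional parts $\{\phi(z)\}$ are therefore uniform and pairwise independent.

If $t\ge1$, every $k$ is good. Otherwise, each cube has at least $(s/(4d))^d$ integer points, and Chebyshev's inequality gives
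$$\mathbb P(k\text{ is not good})\le\frac{(4d)^d}{ts^d}=\frac{(4d\delta)^d}{t^J}\le\frac1{36d}.$$
A union bound over $2d+1$ indices proves part 1.

For $\theta_J>0$, put $\xi=(w-\sigma)/(2\gamma)$. Completing the square gives
$$\theta^\top y_k=\theta_J\Big(R+\tau+\gamma\|\xi\|_2^2-\gamma\|z_k-\xi\|_2^2-\{\phi(z_k)\}\Big). \tag{9}$$

Let $k$ be regular. The difference $z_{k\pm e_i}-z_k$ is within $s/2$ of $\pm se_i$ in the $\ell_1$ norm. So for every $v\in\mathbb R^d$, one of these differences $b$ satisfies
$$b^\top v\ge\tfrac s2\|v\|_\infty,\qquad\|b\|_2\le\tfrac{3s}2 .$$
If $\theta_J=0$, taking $v=(\theta_1,\dots,\theta_d)$ shows that $y_k$ is not optimal.

If $\theta_J>0$ and $y_k$ is optimal, take $v=\xi-z_k$. The chosen neighbor is good, so (9) gives $\|v\|_2^2\le\|v-b\|_2^2+t/\gamma$. Hence
$$s\|v\|_\infty\le2b^\top v\le\tfrac94s^2+\tfrac1{16}s^2 .$$
Thus $\|v\|_\infty\le3s$ and $\xi\in s(k+[-4,4]^d)$, which proves part 2.

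Let $B_k$ be the set of $w$ with $\|\xi-z_k\|_2\le s/8$. It is a ball of radius $4\delta$. It lies in $[1,3]^d$, because $\xi\in[0,ns]^d$ and $2\gamma ns\le1$.

Distinct points $z_k$ are at least $s/2$ apart. The balls are therefore disjoint, and for $w\in B_k$ every other $z_{k'}$ is at least $3s/8$ from $\xi$. By (9), the advantage of $y_k$ is at least
$$\theta_J\big(\gamma s^2/8-t\big)=\theta_J\,t\ge\frac t{1+3d}\ge\frac t{4d}.\qquad∎$$

### A.3. Proof of Theorem 4

*Proof of (a):* Take
$$\delta=M^{-1/d}/1024,\qquad t=\max\{5d\epsilon,\,12d\,\delta^{d/J}\}.$$
Then $t/(4d)>\epsilon$ and $M(t/R)^d\le K(\alpha+\beta^{1/J})$. In particular, (8) holds if $c_1$ is small enough.

Draw the instance independently of the scheme. Since $\sigma$ is uniform on a unit cube, any fixed $w$ lies in $H_k$ with probability at most $(256\delta)^d\le1/(4M)$. So each $k\in\{1,\dots,n-2\}^d$ has probability at least $1/2$ of being regular while $H_k$ contains none of the scheme's weights.

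On this event $y_k$ is not offered, and the regret exceeds $\epsilon$ throughout $B_k$. The balls are disjoint and each has prior mass at least $c\delta^d$. The average of $\mathbb P(r_M>\epsilon)$ over the random instance is therefore at least
$$c(n-2)^d\delta^d\ge c\min\Big\{1,\frac{R\delta^2}t\Big\}^d\ge c\min\Big\{1,\frac{R^d}{M^2t^d}\Big\}\ge\frac c{1+M(\alpha+\beta^{1/J})}.$$
Some instance attains at least the average. ∎

*Proof of (b):* Choose a grid of at most $M$ points that comes within $\ell_1$ distance $KM^{-1/d}$ of every point of $\Delta$. Moving a weight vector by this distance changes any utility difference by at most $KRM^{-1/d}$. This is at most $\epsilon$ when $\alpha$ is large.

Suppose instead that $\beta$ is large, and fix $y\in Y^*$. With $P$ as in Lemma 2, let $P'$ be the convex hull of the integer points of $P$ other than $y$. It contains every $y-e_j$ but not the vertex $y$.

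If $P'$ is full-dimensional, let $\nu$ be the primitive normal of a facet inequality that $y$ violates. Its entries are bounded by $d\times d$ minors of a matrix with entries of size at most $R+1$, so $\|\nu\|_1\le KR^d$. Otherwise $P'$ lies in the hyperplane through the points $y-e_j$, and we take $\nu=(1,\dots,1)$.

In both cases $\nu^\top(y-y')\ge1$ for all $y'\in P'$, and in particular $\nu$ is positive. The weight $\nu/\|\nu\|_1$ thus prefers $y$ to every other point of $Y$ by at least $cR^{-d}$. For large $\beta$ this exceeds $KRM^{-1/d}$, so the nearest grid point returns $y$. The menu contains $Y^*$ and has zero regret. ∎

### A.4. Proofs of Theorems 1 and 2

*Proof of Theorem 2:* The upper bound is the smaller of the conditional bounds in Lemmas 1 and 2. For the lower bound, take
$$\delta=(108d^2)^J\big(\epsilon/R+R^{-J}\big),\qquad t=R\delta/(9d).$$
Choose $\epsilon_0$ and $R_0$ so that $\delta\le1/96$ and $\kappa(256\delta)^d\le1/2$. Since $R\delta^{1/J}\ge108d^2$, condition (8) holds. Also $t/(4d)>\epsilon$ and $M\delta^d=\Theta(\alpha+\beta)$.

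Fix an outcome of the construction that has a regular index $k$. For $\theta_0$ with coordinates in $B_k$, the regret exceeds $\epsilon$ unless some sample lands in $H_k$. Therefore
$$\mathbb P(r_M>\epsilon\mid\theta_0)\ge\big(1-\kappa(256\delta)^d\big)^M\ge e^{-K(\alpha+\beta)}.\qquad∎$$

*Proof of Theorem 1:* We prove the upper bound for all $0\le\epsilon\le R$, noting that (2) is trivial at $\epsilon=0$. Let $\mu=\max\{\alpha,\beta\}$. If $\mu\le1$, the smaller of (2) and (7) suffices.

If $\mu>1$, one of (2) and (7) gives the bound $Ke^{-c\mu}/M$. The denominator in (1) is at most $3M\mu$, and the factor $\mu$ is absorbed by decreasing $c$.

If $\alpha+\beta\le c_1$, the lower bound follows from Theorem 4(a), because Thompson sampling is oblivious. Otherwise use the instance from Theorem 2. Its ball $B_k$ has prior mass at least $c\delta^d\ge c/M$, so
$$\mathbb P(r_M>\epsilon)\ge cM^{-1}e^{-K(\alpha+\beta)}.$$
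The denominator in (1) is at least $cM$ in this case, which completes the integer statement.

For compact instances, the upper bound is (2). For the lower bound, apply (1) with range $R'$ and tolerance $\epsilon R'/R$, and rescale the instance by $R/R'$. This leaves $\alpha$ unchanged, while $\beta\to0$ as $R'\to\infty$. ∎

### A.5. Proofs of Theorem 3, Corollary 1 and Theorem 5

*Proof of Theorem 3:* For $d\ge2$, integrating the upper bound in (1) over $\epsilon$ gives
$$\mathbb E[r_M]\le Ke^{-c\beta}\int_0^\infty\min\Big\{1,\frac{R^d}{M^2(\epsilon+M^{-1/J})^d}\Big\}\,d\epsilon\le Ke^{-c\beta}\Psi .$$

For $d=1$ we have $\Psi=RM^{-2}$. If $\beta>1$, integrate the bound $KM^{-1}e^{-c\beta-cM\epsilon/R}$ from (1).

If $d=1$ and $\beta\le1$, regard $h''$ as a measure of mass at most $2R$. The solution of the sample nearest to $u$ has regret $\int|v-u|\,h''(dv)$, where $v$ ranges between $u$ and that sample. A point $v$ contributes only if no sample lies between $u$ and $v$. Hence
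$$\mathbb E[r_M]\le\kappa\iint|v-u|\,e^{-M|v-u|/\kappa}\,du\,h''(dv)\le KRM^{-2}.$$

For the lower bound, use $\mathbb E[r_M]\ge\epsilon\,\mathbb P(r_M>\epsilon)$. If $\beta\le1$, take $\epsilon=\epsilon_0\max\{RM^{-2/d},M^{-1/J}\}$. Then $\alpha\le\max\{1/M,\beta^{1/J}\}$, and (1) gives
$$\max_Y\mathbb E[r_M]\ge\frac{c\,\epsilon}{1+M\beta^{1/J}}\ge c\Psi .$$
If $\beta>1$, take $\epsilon=\epsilon_0R^{-d}$. Then $\alpha\le\beta$, and (1) gives the lower bound $cR^{-d}M^{-1}e^{-K\beta}$. This suffices because $\Psi\le R^{-d}M^{-1}\beta^{-2/J}$. ∎

*Proof of Corollary 1:* Let $L=\lceil dJ\log_2R\rceil+1$ and $R'=\lfloor R/L\rfloor$. For large $R$, Theorem 1 applies with range $R'$. For $j=0,\dots,L-1$, let $Y_j\in\mathcal Y_{R'}$ be a worst instance for $\epsilon=0$ and menu size $2^j$. The Minkowski sum $Y=\sum_jY_j$ belongs to $\mathcal Y_R$.

A maximizer over $Y$ is a sum of maximizers over the $Y_j$. With the same samples, the regret on $Y$ is therefore at least the regret on each $Y_j$. Given $M\le(R/\ln R)^{dJ}$, choose $j$ with $M\le2^j<2M$. Then $2^j/(R')^{dJ}\le K$. Adding samples cannot increase regret, so (1) for $Y_j$ gives the claim. ∎

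*Proof of Theorem 5:* For $M\ge KR^{dJ/(J+1)}$, offer $Y^*$ and apply Lemma 2. The upper bound for smaller $M$ follows from Theorem 3.

For the lower bound, take $\delta=c_2M^{-1/d}$ and $t=R\delta^2$. Then $n=\Theta(1/\delta)$. Choose $c_2$ small enough that $\delta\le1/(96d)$ and $(n-2)^d\ge3M$. The remaining condition in (8) is $R\delta^{(J+1)/J}\ge12d$, which holds for $M\le cR^{dJ/(J+1)}$.

By Lemma 3, some outcome has at least $2M$ regular indices. Every menu omits at least $M$ of the corresponding points. Its expected regret is therefore at least $M\cdot c\delta^d\cdot t/(4d)\ge cRM^{-2/d}$. ∎
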